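# Convergence and non-convergence of the averaged performance in linear stochastic MPC with risk-averse constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For indirect-feedback stochastic model predictive control (MPC) with quadratic costs, the averaged closed-loop performance is known to lie asymptotically between the optimal unconstrained cost and the cost of the fixed tube gain. We ask whether it has a limit. Suppose that the terminal ingredients are standard, that the tightened constraints converge exponentially and hold strictly at the origin, and that the disturbance has a density bounded below near zero. Then the expected stage cost converges exponentially, to a value independent of the initial state, for all single-input systems and, under a rank condition, for multi-input systems. Without this condition the limit need not exist. We construct Gaussian problems in which, for every horizon $N\ge3$ and an open set of initial means, the averaged performance oscillates forever across almost the entire interval between the two known bounds.

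## I. INTRODUCTION

The indirect feedback approach of Hewing, Wabersich and Zeilinger [2] handles unbounded disturbances by constraining a nominal state that is never reset to the measurement. Schießl, Ou, Baumann, Faulwasser and Grüne [1] extended it to general risk measures. They bound the limit inferior of the averaged performance from below and its limit superior from above. In the linear-quadratic case the bounds coincide if the tube gain is the LQR gain, cf. also [3]. For another gain, the simulations in [1] show convergence to a suboptimal value, which the bounds do not explain.

Other analyses of such schemes give average-cost bounds or constraint guarantees, see, e.g., [4]–[6]. Markov chain methods have been applied to stochastic MPC in [7]–[9]. The closest convergence result is due to Muñoz-Carpintero and Cannon [8], who treat closed loops that end up in a robustly invariant set on which they are linear. Under Gaussian noise, however, constraints can become active infinitely often. To our knowledge, it has not been asked whether the averaged performance of indirect feedback converges for a general tube gain.

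This paper answers that question for quadratic costs, with two results.

(i) Under Assumption 3.1 on the tightening, the terminal set and the noise, we prove exponential convergence to a unique stationary regime if a rank condition holds or the optimizer ignores the measurement. This covers all single-input systems and, for long horizons, almost all tube gains.

(ii) We show that Assumption 3.1 alone is not enough, even for nondegenerate Gaussian noise and positive definite weights. The long-run performance can depend on the initial state, and it can fail to converge. Both bounds of [1] can be nearly attained by *one and the same* closed-loop solution.

Result (i) rests on Harris' theorem [10]. The mechanism behind (ii) is the rock–paper–scissors cycle of May and Leonard [12]. Attracting cycles of this kind are known to destroy the convergence of time averages, for differential equations [13], [14] and for degenerate diffusions [15]. We realize such a cycle by a strictly convex MPC problem, and we show that its timing is so nearly deterministic that the oscillation survives taking expectations.

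Sections II and III introduce the problem and the MPC scheme. Section IV proves (i), Section V proves (ii), and Section VI concludes.

## II. PROBLEM FORMULATION

For a controllable pair $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times l}$, consider

$$X(j+1)=AX(j)+BU(j)+W(j),\qquad X(0)=X_0. \tag{1}$$

The disturbances are i.i.d. with mean zero and finite covariance $\Sigma_W$. They are independent of $X_0$, which is square integrable. The constraints are

$$\rho(c_i^\top X(j))\le p_i,\qquad \rho(d_i^\top U(j))\le q_i \tag{2}$$

for finitely many $i$, where $\rho$ is a monotone, translative and law-invariant risk measure. The value-at-risk yields chance constraints.

The stage cost is $\ell(X,U)=\mathbb E[g(X,U)]$ with $g(x,u)=\|x\|_Q^2+\|u\|_R^2$, where $Q\succeq0$, $R\succ0$ and $(A,Q^{1/2})$ is detectable. Let $P^*$ be the stabilizing solution of the Riccati equation, $K^*$ the LQR gain, and $\bar R=R+B^\top P^*B$. Then

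$$g(x,u)+\|Ax+Bu\|_{P^*}^2-\|x\|_{P^*}^2=\|u-K^*x\|_{\bar R}^2. \tag{3}$$

We study the averaged performance $\bar J_L=\frac1L\sum_{j=0}^{L-1}\ell(X(j),U(j))$. Set $\ell^-=\operatorname{Tr}(P^*\Sigma_W)$. For causal controls under which $\mathbb E|X(j)|^2$ is bounded, summing (3) gives

$$\bar J_L=\ell^-+\frac1L\sum_{j=0}^{L-1}\Delta(j)+O(1/L),\qquad \Delta(j):=\mathbb E\|U(j)-K^*X(j)\|_{\bar R}^2. \tag{4}$$

## III. INDIRECT-FEEDBACK STOCHASTIC MPC

We recall the scheme of [1, Sec. III] for quadratic costs. Fix a tube gain $K$ such that $A_K=A+BK$ is Schur stable, and let $P=A_K^\top PA_K+Q+K^\top RK$. The state is split as $X=Z+E$, where

$$E(j+1)=A_KE(j)+W(j),\qquad Z(0)=\mathbb E[X_0].$$

The *margin vector* $m(j)$ has the entries $p_i-\rho(c_i^\top E(j))$ and $q_i-\rho(d_i^\top KE(j))$. We write $\mathcal C(z,u)$ for the vector with the entries $c_i^\top z$ and $d_i^\top u$. Up to an additive constant, the expected open-loop cost from a measured state $x$ is

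$$J(x,\mathbf v)=\sum_{k=0}^{N-1}g(\mu_k,K\mu_k+v_k)+\|\mu_N\|_P^2,\qquad \mu_{k+1}=A_K\mu_k+Bv_k,\quad\mu_0=x.$$

Given $(Z(j),E(j))=(z,e)$, the controller solves

$$
\begin{aligned}
\min_{\mathbf v}\quad&J(z+e,\mathbf v)\\
\text{s.t.}\quad&z_{k+1}=A_Kz_k+Bv_k,\quad z_0=z,\quad z_N\in\mathbb Z_f,\\
&\mathcal C(z_k,Kz_k+v_k)\le m(j+k),\quad k=0,\dots,N-1.
\end{aligned} \tag{5}
$$

It applies $U(j)=KX(j)+v_0^*$ and sets $Z(j+1)=A_KZ(j)+Bv_0^*$.

**Assumption 3.1.**

(i) All entries of $\underline m=\inf_jm(j)$ are positive, and $m(j)$ converges exponentially to the margin vector $m^\infty$ of the stationary distribution of $E$.

(ii) The set $\mathbb Z_f$ is an $A_K$-invariant polyhedron on which $\mathcal C(z,Kz)\le\underline m$. Either $0\in\operatorname{int}\mathbb Z_f$, or $\mathbb Z_f=\{0\}$ and $[B,AB,\dots,A^{N-1}B]$ has rank $n$.

(iii) On some ball around zero, the law of $W(j)$ dominates a positive multiple of Lebesgue measure.

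(iv) Problem (5) is feasible at $j=0$.

The convergence in (i) is automatic for the conditional value-at-risk, which is Lipschitz on $L^1$. If $X_0$ and $W$ are Gaussian, it is also automatic for the expectation, the value-at-risk and the entropic value-at-risk.

As in [1], [2], the shifted sequence $\tilde{\mathbf v}=(v_1^*,\dots,v_{N-1}^*,0)$ is feasible at the next time, and (2) holds in closed loop. The performance bounds of [1], [2] read

$$\ell^-\le\liminf_{L\to\infty}\bar J_L\le\limsup_{L\to\infty}\bar J_L\le\ell^+:=\operatorname{Tr}(P\Sigma_W). \tag{6}$$

We denote the gap by $C_f=\ell^+-\ell^-$.

We use three properties of (5). First, (3) implies

$$J(x,\mathbf v)=\|x\|_{P^*}^2+\sum_{k=0}^{N-1}\|v_k+(K-K^*)\mu_k\|_{\bar R}^2+\|\mu_N\|_{P-P^*}^2, \tag{7}$$

where $P\succeq P^*$.

Second, (5) is a strictly convex quadratic program. Its minimizer is therefore a continuous piecewise affine function of $z$, $e$ and the margins on the polyhedron of feasible parameters [11]. In particular, it is globally Lipschitz.

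Third, define the *relaxed problem* by dropping all inequalities from (5), keeping $z_N=0$ if $\mathbb Z_f=\{0\}$. Its minimizer is linear in $(z,e)$, and we write its first entry as

$$v_0=K_zz+K_ee. \tag{8}$$

By Assumption 3.1 there is $r_0>0$, independent of $j$, such that this minimizer solves (5) whenever $|(z,e)|\le r_0$.

## IV. CLOSED-LOOP GUARANTEES

The pair $S(j)=(Z(j),E(j))$ is a time-inhomogeneous Markov chain. Replacing all margins by $m^\infty$ gives a homogeneous chain, which we call the *frozen loop*. Both are degenerate, because the noise reaches $Z$ only through the optimizer. Assumption 3.1 holds throughout this section. The constants $C,c>0$ and $\vartheta\in(0,1)$ may change from line to line.

### A. Mean-Square Bounds

**Lemma 4.1.** For all $j,k\ge0$ and all $s=(z,e)$ feasible at time $j$,

$$\mathbb E\big[|S(j+k)|^2\,\big|\,S(j)=s\big]\le C\vartheta^k|s|^2+C\operatorname{Tr}\Sigma_W.$$

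The same holds for the frozen loop. If the disturbances are set to zero and the margins are kept, the bound holds without the last term.

*Proof.* Let $V_j(s)$ be the optimal value of (5), $x=z+e$ and $u=Kx+v_0^*$. The minimizer is Lipschitz and vanishes at $s=0$, so $0\le V_j(s)\le C|s|^2$. The Lyapunov equation gives $J(x,0)=\|x\|_P^2$ and

$$J(x,\mathbf v^*)=g(x,u)+J(Ax+Bu,\tilde{\mathbf v}). \tag{9}$$

Since $J$ is a quadratic form and $\tilde{\mathbf v}$ is feasible at time $j+1$, we obtain the decrease inequality of [2],

$$\mathbb E[V_{j+1}(S(j+1))\mid S(j)=s]\le V_j(s)-g(x,u)+\operatorname{Tr}(P\Sigma_W).$$

By detectability, $Ax+Bu=A_ox+G_oQ^{1/2}x+Bu$ for some $G_o$ and a Schur stable $A_o$. By Young's inequality, a small multiple $P_1\succ0$ of a Lyapunov matrix of $A_o$ satisfies

$$\|Ax+Bu\|_{P_1}^2\le\|x\|_{P_1}^2-c|x|^2+g(x,u).$$

Let $P_2=A_K^\top P_2A_K+I$. The function $V_j(s)+\|x\|_{P_1}^2+\|e\|_{P_2}^2$ lies between $c|s|^2$ and $C|s|^2$, and its expected increment is at most $-c|s|^2+C\operatorname{Tr}\Sigma_W$. Iteration proves the bound. The same argument applies to frozen margins and to zero disturbances. ∎

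### B. Convergence to a Stationary Distribution

We first show that an optimizer which ignores the error near the origin ignores it everywhere.

**Lemma 4.2.** If $K_e=0$, then the minimizer of (5) does not depend on $e$.

*Proof.* Let $\mathcal N$ be the feasible set of the relaxed problem for $z=0$, which is a subspace. Consider the quadratic form

$$\Psi(e)=\min_{\mathbf v\in\mathcal N}J(e,\mathbf v)-\|e\|_P^2.$$

The minimizer has $v_0=0$, so its shift also lies in $\mathcal N$. Identity (9), which holds for any sequence and its shift, yields $\Psi(e)\ge\Psi(A_Ke)$. Hence $\Psi(e)\ge\lim_k\Psi(A_K^ke)=0$, and $\mathbf v=0$ is optimal for every $e$.

Write $J(x,\mathbf v)=\|x\|_P^2+2\mathbf v^\top Gx+J(0,\mathbf v)$. Optimality of $\mathbf v=0$ means that $\mathbf v^\top G=0$ for all $\mathbf v\in\mathcal N$. Any two feasible points of (5) differ by an element of $\mathcal N$. Thus $e$ changes the objective on the feasible set only by a constant. ∎

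**Theorem 4.3.** Let Assumption 3.1 hold. Suppose that $K_e=0$ or that

$$\operatorname{rank}\,[\lambda I-A_K-BK_z,\ BK_e]=n\quad\text{for all }\lambda\in\mathbb C\setminus\{0\}. \tag{10}$$

Then the frozen loop has a unique invariant distribution $\pi$, and

$$\Big|\mathbb E\varphi(S(j))-\int\varphi\,d\pi\Big|\le C\vartheta^j \tag{11}$$

uniformly over all $\varphi$ with $|\varphi(s)-\varphi(s')|\le(1+|s|+|s'|)|s-s'|$. Moreover, there is a number $\ell^\infty$, independent of $X_0$, such that

$$|\ell(X(j),U(j))-\ell^\infty|\le C\vartheta^j,\qquad \bar J_L=\ell^\infty+O(1/L).$$

*Proof.* Let $K_e=0$. By Lemma 4.2, $Z$ evolves as if $E$ and $W$ were zero, so it decays exponentially by Lemma 4.1. The error differs by $A_K^j(E(0)-E^s(0))$ from a stationary solution $E^s$ driven by the same noise. Hence (11) holds with $\pi$ the law of $(0,E^s(0))$. The frozen loop converges in law to $\pi$ from every feasible point, which gives uniqueness.

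Now let (10) hold. For $|s|\le r_0$, both loops follow $s^+=\mathcal As+\mathcal Bw$ with

$$\mathcal A=\begin{pmatrix}A_K+BK_z&BK_e\\0&A_K\end{pmatrix},\qquad\mathcal B=\begin{pmatrix}0\\I\end{pmatrix}.$$

By (10) and the Hautus test, this pair is null controllable. Thus there is a matrix $\Theta$ such that the disturbance sequence $\Theta s$ steers $s$ to zero in $2n$ steps. The state reached from $s$ under the sequence $\mathbf w+\Theta s$ then depends on $\mathbf w$ only.

Choose $r_1>0$ so small that, for $|s|,|\mathbf w|\le r_1$, this path stays in the $r_0$-ball and its disturbances lie in the ball of Assumption 3.1(iii). Lebesgue measure is translation invariant. Therefore all $2n$-step transition laws from points $|s|\le r_1$, at all times, dominate one common nonzero measure.

Let $C_1$ be the last term in Lemma 4.1. Without disturbances, every feasible $s$ with $|s|^2\le5C_1$ is in the ball of radius $r_1/2$ after any sufficiently large fixed number of steps. By Lipschitz continuity, it is in the $r_1$-ball if the disturbances are small enough. This event has a positive probability independent of $s$ and of time.

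Hence, for some $k$ and some probability measure $\nu$, every $k$-step kernel $\Pi$ of either loop satisfies

$$\int|s'|^2\,\Pi(s,ds')\le\tfrac12|s|^2+C_1,\qquad \Pi(s,\cdot)\ge c\nu\ \text{ if }|s|^2\le5C_1.$$

Setting $\Pi(s,\cdot)=\Pi(0,\cdot)$ for infeasible $s$ preserves both properties. By Harris' theorem in the form of [10, Thms. 1.2 and 1.3], each such kernel has a unique invariant distribution and contracts the distance $\int(1+\beta|s|^2)\,d|\nu_1-\nu_2|$ by a factor $\bar\alpha<1$. Here $\beta>0$ and $\bar\alpha$ depend only on $c$ and $C_1$. Let $\pi$ be invariant for the frozen $k$-step kernel. By uniqueness, it is also invariant for one step.

Let $t\le j$ be a multiple of $k$. Let $S'$ and $S''$ be the actual and the frozen loop, both restarted from $0$ at time $j-t$ with the same noise. Contraction and Lemma 4.1 give

$$|\mathbb E\varphi(S(j))-\mathbb E\varphi(S'(j))|+\Big|\mathbb E\varphi(S''(j))-\int\varphi\,d\pi\Big|\le C\bar\alpha^{t/k}.$$

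Lipschitz dependence on the state and the margins gives $|S'(j)-S''(j)|\le C^t\vartheta^{j-t}$ along every path. Taking $t=k\lfloor c'j\rfloor$ with small $c'>0$ proves (11).

Finally, in both cases, extend $v_0^*$ to a Lipschitz function of all parameters. The function $s\mapsto g(x,Kx+v_0^*)$ with frozen margins is a multiple of an admissible $\varphi$. It differs from the cost at time $j$ by at most $C(1+|s|)\vartheta^j$. The remaining claims follow, with $\ell^\infty$ equal to its integral against $\pi$. ∎

### C. Conditions on the Tube Gain

The hypothesis of Theorem 4.3 involves neither the constraints (2) nor the risk measure. It can often be checked without computing $K_z$ and $K_e$.

**Corollary 4.4.** Under Assumption 3.1, the conclusions of Theorem 4.3 hold in each of the following cases:

(i) the system has a single input;

(ii) $K=K^*$;

(iii) $(A+BK^*,B(K-K^*))$ is controllable and $N$ is sufficiently large.

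The controllability condition in (iii) holds for all $K$ outside a proper algebraic set.

*Proof.* (i) Either $K_e=0$ or $\operatorname{im}BK_e=\operatorname{im}B$. In the second case, (10) follows from the controllability of $(A,B)$.

(ii) Here $P=P^*$, and (7) gives $K_e=0$.

(iii) In the relaxed problem, apply $K^*\mu_k$ for $N-n$ steps. Then use minimum-norm inputs to reach $\mu_N=A_K^Ne$, i.e., $z_N=0$. For this candidate, the last two terms of (7) are $o(1)|(z,e)|^2$ as $N\to\infty$. The same is then true for the minimizer, so $K_z$ and $K_e$ both tend to $K^*-K$. Controllability is an open property, so (10) holds for large $N$.

The uncontrollable gains form an algebraic set, which does not contain $K^*+B^\top$. ∎

The DC-DC converter in [1, Sec. VI] has a single input. Case (i) therefore proves the convergence observed there, for every design that satisfies Assumption 3.1.

## V. NON-CONVERGENCE FOR LINEAR-QUADRATIC PROBLEMS WITH GAUSSIAN NOISE

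We now show that, without a condition such as (10), the averaged performance can use almost all the freedom left by (6). Let $\Sigma_E^s$ denote the stationary covariance of $E$.

**Theorem 5.1.** Let $\varepsilon\in(0,1/2)$, and let $\rho$ be finite on Gaussian random variables. There are a problem (1)–(2) with $n=11$, $l=8$, $Q,R\succ0$ and nondegenerate Gaussian noise, and a stabilizing gain $K$, such that $0<\ell^-\le\varepsilon C_f$ and the following holds.

Let $\mathbb Z_f=\{0\}$, $N\ge3$ and $X_0\sim\mathcal N(Z(0),\Sigma_E^s)$. Every neighborhood of the origin contains three nonempty open sets of initial means $Z(0)$ on which Assumption 3.1 holds and, respectively,

(a) $\limsup_L\bar J_L\le\ell^-+\varepsilon C_f$;

(b) $\liminf_L\bar J_L\ge\ell^+-\varepsilon C_f$;

(c) $\liminf_L\bar J_L\le\ell^-+\varepsilon C_f$ and $\limsup_L\bar J_L\ge\ell^+-\varepsilon C_f$.

In case (c), the ratio of the limit superior to the limit inferior is at least $(1-\varepsilon)/(2\varepsilon)$, so it can be arbitrarily large.

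The construction uses three integrators on which $K$ agrees with $K^*$. Noise elsewhere in the plant makes the optimizer spend a shared constraint budget. This lets small positive nominal states of the integrators grow. Each integrator, once large, suppresses its predecessor, and the first one also blocks an input that dominates the cost.

### A. The Closed Loop

Set $\kappa=\varepsilon/25$ and $a=e^\kappa$. Choose $\sigma\ge1/\kappa$ and then $M>0$ so large that $\xi\sim\mathcal N(0,\sigma^2)$ satisfies

$$\mathbb P(|\xi|<5)\le\kappa^2,\qquad\mathbb E(|\xi|-M/2)_+^2\le\kappa\sigma^2. \tag{12}$$

A threshold $\theta\in(1/4,1/2)$ will be fixed after Lemma 5.3.

From now on the index $i$ runs over the integers modulo $3$. The states are $x_i,h_i,y_i,x_{\rm n},y_{\rm p}$ and the inputs are $u_i,b_i,u_{\rm n},b_{\rm p}$. The matrices $A,B$ are given by

$$x_i^+=x_i+u_i,\quad h_i^+=x_i,\quad y_i^+=b_i,\quad x_{\rm n}^+=u_{\rm n},\quad y_{\rm p}^+=b_{\rm p},$$

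so $[B,AB]$ has rank $11$. The noise coordinates are independent, with variance $\sigma^2$ for $x_{\rm n}$ and variance $1$ otherwise. The cost is

$$g=\frac\kappa8\sum_i(x_i^2+h_i^2+4y_i^2+4u_i^2+4b_i^2)+\frac\kappa2(x_{\rm n}^2+u_{\rm n}^2)+\frac12(y_{\rm p}^2+b_{\rm p}^2).$$

The matrix $P^*$ is that of the quadratic form $\frac\kappa8\sum_i(4x_i^2+h_i^2+4y_i^2)+\frac\kappa2x_{\rm n}^2+\frac12y_{\rm p}^2$. Indeed, with this choice the left side of (3) equals

$$\kappa\sum_i\big((u_i+x_i/2)^2+b_i^2\big)+\kappa u_{\rm n}^2+b_{\rm p}^2. \tag{13}$$

Thus $K^*$ sets $u_i=-x_i/2$ and all other inputs to zero. We let $K$ be the same, except that $b_i=b_{\rm p}=-x_{\rm n}$. Then $A_K$ is Schur stable, and $P-P^*$ is the matrix of $(1+3\kappa)x_{\rm n}^2$. Consequently,

$$C_f=(1+3\kappa)\sigma^2,\qquad\ell^-=\tfrac\kappa2\sigma^2+\tfrac{27}8\kappa+\tfrac12\le\kappa\sigma^2. \tag{14}$$

Since $E$ is stationary, the margins are constant, and we can prescribe them by choosing the bounds in (2). We impose only state constraints. Their tightened form is

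$$
\begin{gathered}
x_i\le1,\qquad|y_i|\le4,\qquad|y_i|+ah_i-x_i\le4,\\
|y_i|+4(h_{i+1}-\theta)\le4,\qquad|y_{\rm p}|+Mh_1\le M.
\end{gathered} \tag{15}
$$

Each absolute value stands for two linear constraints, and all margins are positive.

Let $Z_i(j)$ be the $x_i$-coordinate of $Z(j)$, and let $\xi(j)$ be the $x_{\rm n}$-coordinate of $E(j)$. The $\xi(j)$ are i.i.d. with law $\mathcal N(0,\sigma^2)$. Set $\eta(j)=|\xi(j)|-4$.

**Lemma 5.2.** For $N\ge3$, let $\omega=1+\big(\sum_{k=1}^{N-2}4^k\big)^{-1}\in[1,5/4]$ and $\lambda=1/(2\omega)$. Define

$$F(z,\psi,\eta)=\max\Big\{\lambda z,\ \min\Big\{az-\psi,\ \frac{\omega\lambda z+az+\eta}{\omega+1},\ 1\Big\}\Big\}.$$

If $Z(0)$ satisfies (15) and $|Z_i(0)|\le1$ for all $i$, then (5) is feasible and

$$Z_i(j+1)=F(Z_i(j),\psi_i(j),\eta(j)),\qquad\psi_i(j):=4(Z_{i+1}(j)-\theta)_+. \tag{16}$$

Moreover,

$$\mathbb P(Z_1(j)=1)\le\Delta(j)/\sigma^2\le\mathbb P(Z_1(j)>1/2)+7\kappa. \tag{17}$$

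*Proof.* We argue by induction on $j$ and omit the time argument. Write $x_{i,k}$, $y_{i,k}$, etc., for the coordinates of $z_k$. We have $\mu_k=z_k+A_K^ke$, and the $x_{\rm n}$-coordinate of $A_K^ke$ is $\xi$ for $k=0$ and zero afterwards. By (7) and (13), the objective is therefore, up to a constant,

$$\kappa\sum_i\Big[\sum_{k=0}^{N-1}(x_{i,k+1}-x_{i,k}/2)^2+(y_{i,1}-\xi)^2\Big]+(y_{{\rm p},1}-\xi)^2$$

plus positive multiples of $x_{{\rm n},k}^2$ for $k\ge1$ and of $y_{i,k}^2,y_{{\rm p},k}^2$ for $k\ge2$. We drop the inequalities for $k\ge2$ and verify them afterwards. The additional squares then vanish at the optimum.

Put $\nu_k=x_{i,k+1}-x_{i,k}/2$. The terminal constraint requires $x_{i,N-1}=x_{i,N}=0$, that is,

$$\sum_{k=1}^{N-2}2^k\nu_k=-x_{i,1},\qquad\nu_{N-1}=0.$$

The minimum of $\sum_{k\ge1}\nu_k^2$ is $(\omega-1)x_{i,1}^2$. It is attained with all $\nu_k$, $k\geq1$, of one sign, so that $|x_{i,k}|\le|x_{i,1}|$ for $k\ge1$. Adding $\nu_0^2$ gives $\omega(x_{i,1}-\lambda Z_i)^2$ plus a constant.

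Since $h_{i,1}=Z_i$, the constraints for $k=1$ are

$$x_{i,1}\le1,\qquad|y_{i,1}|\le4-\max\{\psi_i,aZ_i-x_{i,1}\},\qquad|y_{{\rm p},1}|\le M(1-Z_1).$$

The optimal $y_{i,1}$ and $y_{{\rm p},1}$ are the projections of $\xi$ onto these intervals. Hence $x_{i,1}$ minimizes the convex function

$$\omega(x-\lambda Z_i)^2+\big(\eta+\max\{\psi_i,aZ_i-x\}\big)_+^2$$

over $aZ_i-4\le x\le1$.

Let $\hat x=aZ_i-\max\{\psi_i,-\eta\}$. The second term equals $(aZ_i+\eta-x)^2$ for $x\le\hat x$ and is constant for $x\ge\hat x$. If $\hat x\le\lambda Z_i$, the minimizer over $\mathbb R$ is $\lambda Z_i$. Otherwise it is the smaller of $aZ_i-\psi_i$ and $(\omega\lambda Z_i+aZ_i+\eta)/(\omega+1)$. Truncation at $1$ gives $F$ in both cases.

This value has the sign of $Z_i$ and modulus at most $1$, so the lower bound on $x$ is inactive. The dropped inequalities hold because, for $k\ge2$, the $y$-coordinates vanish and $|x_{i,k}|,|h_{i,k}|\le1$. This proves feasibility and (16).

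The applied input satisfies

$$\|U-K^*X\|_{\bar R}^2=\kappa\sum_i\big[(x_{i,1}-Z_i/2)^2+(y_{i,1}-\xi)^2\big]+\big(|\xi|-M(1-Z_1)\big)_+^2.$$

The first term lies in $[0,3\kappa(1+\xi^2)]$. By (16), $Z_1(j)$ is independent of $\xi(j)$. Taking expectations and using (12) gives (17). ∎

For $z\le0$ we have $F=\lambda z$. For $z\in(0,1]$, the inequalities $a-\lambda\le\omega(a-\lambda)<1$ yield the following properties.

- **(F1)** $\lambda z\le F\le\min\{az,1\}$. Also, $F$ is nondecreasing in $z$ and nonincreasing in $\psi$.
- **(F2)** $F=\min\{az,1\}$ if $\psi=0$ and $\eta\ge z$.
- **(F3)** $F=\lambda z$ if $\psi\ge z$ or $\eta\le-z$.

### B. A Reference Process

An integrator that is never suppressed is described by

$$\zeta(0)=1,\qquad\zeta(j+1)=F(\zeta(j),0,\eta(j)).$$

This process does not depend on $\theta$, and $Z_i(j)\le\zeta(j)$ by (F1).

Let $\Lambda=-\ln\lambda\in[0.69,0.92]$, so that $\Lambda+\kappa\le1$. Define $\chi_1(j),\dots,\chi_4(j)$ to equal $-\kappa$ on the respective events

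$$\{\eta(j)\ge1\},\qquad\{\eta(j)>0\},\qquad\{\zeta(j)<1\},\qquad\{\eta(j)>0,\ \zeta(j)\le\theta\},$$

and to equal $\Lambda$ otherwise. By (F1) and (F2), $-\ln\zeta(j+1)\le\max\{0,-\ln\zeta(j)+\chi_1(j)\}$. Hence

$$-\ln\zeta(j)\le\max_{0\le t\le j}\sum_{s=t}^{j-1}\chi_1(s). \tag{18}$$

**Lemma 5.3.** We have $\mathbb P(\zeta(j)<1)\le\kappa$ for all $j$. Furthermore, for almost every $\theta\in(1/4,1/2)$ there are constants with

$$\bar\chi_1<0,\qquad\gamma:=-\bar\chi_2\in[\kappa/2,\kappa],\qquad0.65\le\bar\chi_3\le\Gamma:=\bar\chi_4\le0.92$$

such that $\mathbb P(\Omega_T)\to1$ as $T\to\infty$. Here $\Omega_T$ is the event that, for all $j\ge0$ and $\nu=1,\dots,4$,

$$\Big|\sum_{s<j}(\chi_\nu(s)-\bar\chi_\nu)\Big|\le(j+T)^{2/3},\qquad\min\{|\eta(j)|,|\zeta(j)-\theta|\}\ge(j+T)^{-2}. \tag{19}$$

*Proof.* A sum in (18) is positive only if more than a fraction $\kappa$ of its times have $\eta<1$. These events are i.i.d. with probability at most $\kappa^2$. The maximal ergodic inequality, applied backwards from time $j$, gives $\mathbb P(\zeta(j)<1)\le\kappa^2/\kappa$.

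It follows from this and (12) that

$$-\kappa\le\mathbb E\chi_2(j)\le\mathbb E\chi_1(j)\le-\kappa+\kappa^2,\qquad\Lambda-\kappa\le\mathbb E\chi_3(j)\le\mathbb E\chi_4(j)\le\Lambda.$$

The visits of $\zeta$ to $1$ split $(\zeta,\eta)$ into i.i.d. cycles. The first cycle is longer than $j$ only if $\sum_{s<j}\chi_1(s)>0$, so cycle lengths have exponential tails by Hoeffding's inequality. The law of the iterated logarithm for sums over cycles now gives constants $\bar\chi_\nu$ with

$$\sum_{s<j}\chi_\nu(s)=j\bar\chi_\nu+o(j^{2/3})\quad\text{almost surely.}$$

By bounded convergence, these constants inherit the bounds on the expectations. Almost surely, the first condition in (19) holds for all $j$ once $T$ is large.

For the second condition, Fubini's theorem gives

$$\int_{1/4}^{1/2}\sum_{j\ge0}\mathbb P\big(|\zeta(j)-\theta|<(j+T)^{-2}\big)\,d\theta\le2\sum_{j\ge0}(j+T)^{-2}\to0.$$

The integrand decreases in $T$, so it tends to zero for almost every $\theta$. The corresponding sum for $\eta$ tends to zero because $\eta$ has a bounded density. ∎

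There are countably many horizons, so we fix one $\theta$ that works for all $N\ge3$.

### C. Cyclic Dominance

The next lemma shows that the three integrators take turns, at times that grow geometrically and hardly depend on the noise. Set $D_i=-\ln Z_i$ and $r=\Gamma/\gamma\ge0.65/\kappa$.

**Lemma 5.4.** Let $T$ be sufficiently large, and suppose that

$$0\le D_0(0),D_2(0)\le2T^{2/3},\qquad|D_1(0)-(\Gamma-\gamma)T|\le1. \tag{20}$$

Then, on $\Omega_T$, for every $k\ge0$ and all $j$ with $2Tr^k\le j\le Tr^{k+1}/2$,

$$Z_k(j)=\zeta(j),\qquad Z_{k+1}(j)\le\theta.$$

*Proof.* We work on $\Omega_T$. The constants in $O(\cdot)$ do not depend on $T$, $k$ or the realization. By (F1), all increments of $D_i$ lie in $[-\kappa,\Lambda]$. Call $Z_i(j)$ *small* if $Z_i(j)\le(j+T)^{-2}$. Properties (F1)–(F3) and the second condition in (19) give two rules.

- **(R1)** If $Z_{i+1}(j)\le\theta$, then $D_i(j+1)\le\max\{0,D_i(j)+\chi_1(j)\}$. If also $Z_i(j)$ is small, then $D_i(j+1)=D_i(j)+\chi_2(j)$.
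- **(R2)** If $Z_{i+1}(j)=\zeta(j)$, then $D_i(j+1)\ge D_i(j)+\chi_3(j)$. If also $Z_i(j)$ is small, then $D_i(j+1)=D_i(j)+\chi_4(j)$.

Let $t_0=0$, and let $t_{k+1}$ be the first time $j\ge t_k$ with $Z_{k+1}(j)>\theta$. Put

$$\tau_k=t_k+T,\qquad\delta_k=\tau_k^{2/3},\qquad H_k=D_{k+1}(t_k).$$

We prove by induction that $t_k<\infty$ and

$$D_k(t_k),\,D_{k-1}(t_k)\le2\delta_k,\qquad\tau_k/2\le H_k\le\tau_k. \tag{21}$$

For $k=0$ this follows from (20), since $\Gamma-\gamma\in[0.6,0.92]$.

Assume (21) up to index $k$, and set $t^*=\min\{t_{k+1},\,t_k+\lfloor2\tau_k/\gamma\rfloor\}$. Since $D_{k+1}$ falls by at most $\kappa$ per step, $t^*\ge t_k+\tau_k$. By (19), the sum of $\chi_\nu-\bar\chi_\nu$ over any subinterval of $[t_k,t^*]$ is $O(\delta_k)$. On this interval, $D_i\ge\delta_k$ implies that $Z_i$ is small.

*Step 1: $Z_k$ takes over.* Rule (R1) applies to $i=k$ on $[t_k,t^*)$. Since $\bar\chi_1<0$, $D_k$ reaches zero within $O(\delta_k)$ steps. At that time $Z_k=\zeta=1$. The two processes then obey the same recursion, so they agree up to and including $t^*$.

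*Step 2: $Z_{k-1}$ decays.* From that time on, (R2) applies to $i=k-1$. Since $\bar\chi_3>0$, there is $t'=t_k+O(\delta_k)$ such that $Z_k=\zeta$ and $Z_{k-1}$ is small throughout $[t',t^*]$. We have $D_{k-1}(t')=O(\delta_k)$, so the second part of (R2) gives

$$D_{k-1}(t^*)=\Gamma(t^*-t_k)+O(\delta_k). \tag{22}$$

*Step 3: $Z_{k+1}$ grows.* As $k+2\equiv k-1$, rule (R1) applies to $i=k+1$ on $[t',t^*]$. Moreover, $D_{k+1}(t')=H_k+O(\delta_k)$. Let $t''$ be the first time in $[t',t^*]$ with $D_{k+1}<\delta_k$, or $t''=t^*$ if there is none. The second part of (R1) gives

$$D_{k+1}(t'')=H_k-\gamma(t''-t_k)+O(\delta_k).$$

Since $D_{k+1}\ge0$ and $H_k\le\tau_k$, this excludes $t''=t_k+\lfloor2\tau_k/\gamma\rfloor$. In every remaining case $D_{k+1}(t'')<\delta_k$, and hence $t''=t_k+H_k/\gamma+O(\delta_k)$. The first part of (R1) then yields $t^*\le t''+O(\delta_k)$. Thus $t^*=t_{k+1}$.

*Step 4: The errors do not accumulate.* Step 3 and (22) give

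$$\tau_{k+1}=\tau_k+H_k/\gamma+O(\delta_k),\qquad H_{k+1}=rH_k+O(\delta_k). \tag{23}$$

So $H_k-(\Gamma-\gamma)\tau_k$ changes by $O(\delta_k)$ from $k$ to $k+1$. Also $\tau_{k+1}\ge2\tau_k$. Summing over all previous indices and using (20), we get

$$H_{k+1}=(\Gamma-\gamma)\tau_{k+1}+O(\delta_k). \tag{24}$$

For large $T$ this proves the second part of (21) for $k+1$. For the first part, $D_{k+1}(t_{k+1})<\ln4$, while $D_k(t_{k+1})=-\ln\zeta(t_{k+1})\le2\delta_{k+1}$ by (18) and (19). The induction is complete.

By (20), (23) and (24), $\tau_{k+1}=r\tau_k(1+O(\tau_k^{-1/3}))$. Since $\tau_k\ge2^kT$, it follows that

$$\tau_k=Tr^k\big(1+O(T^{-1/3})\big)\quad\text{uniformly in }k.$$

For large $T$, the interval $[2Tr^k,Tr^{k+1}/2]$ thus lies in $[t',t_{k+1})$, where both claims hold. ∎

### D. Averaged Performance

*Proof of Theorem 5.1.* By Lemma 5.2, Assumption 3.1 holds for all $Z(0)$ near the origin. By (14), $0<\ell^-\le\varepsilon C_f$. We estimate $\bar J_L$ using (4) and (17).

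(a) If $Z_1(0)<0$, then $Z_1$ stays negative. Hence $\Delta(j)\le7\kappa\sigma^2$ for all $j$.

(b) If $Z_1(0)>0>Z_2(0)$, then $\psi_1\equiv0$ and $D_1(j+1)\le\max\{0,D_1(j)+\chi_1(j)\}$. By the law of large numbers, $Z_1$ almost surely reaches $1$, and it agrees with $\zeta$ from then on. Lemma 5.3 gives $\liminf_j\Delta(j)\ge(1-\kappa)\sigma^2$.

(c) Consider the open set of initial means with

$$T^{2/3}<D_0(0),D_2(0)<2T^{2/3},\qquad|D_1(0)-(\Gamma-\gamma)T|<1.$$

Choose $T$ so large that this set meets the given neighborhood, Lemma 5.4 applies, and $\mathbb P(\Omega_T)\ge1-\kappa$. Let $L_k=\lfloor Tr^{k+1}/2\rfloor$. The fraction of times $j<L_k$ with $j<2Tr^k$ tends to $4/r\le7\kappa$. At all other times $j<L_k$, Lemmas 5.3 and 5.4 give

$$\mathbb P(Z_1(j)=1)\ge1-2\kappa\ \text{ if }k\equiv1,\qquad\mathbb P(Z_1(j)>1/2)\le\kappa\ \text{ if }k\equiv0\pmod3.$$

Along these two subsequences we obtain

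$$\limsup_L\bar J_L\ge\ell^-+(1-9\kappa)\sigma^2,\qquad\liminf_L\bar J_L\le\ell^-+15\kappa\sigma^2.$$

All three claims follow from $C_f=(1+3\kappa)\sigma^2$ and $\varepsilon=25\kappa$. ∎

**Remark 5.5.** The example also meets the hypothesis of [1, Sec. V] that the stationary LQR process is admissible. Under $K^*$ the $y$-coordinates lose an independent summand and the other coordinates are unchanged, so no constrained variance exceeds its value under $K$. This gives admissibility for the four risk measures considered there, with confidence level at least $1/2$ for the value-at-risk. Hence the hypotheses from which [1] derives stochastic dissipativity do not imply convergence of the averaged performance.

**Remark 5.6.** Near the origin the example has $Z_i^+=\lambda Z_i$ regardless of $e$, so (10) fails at this $\lambda$. The cause is that $K$ agrees with $K^*$ on a subsystem. By Corollary 4.4, every counterexample that works for all long horizons must have several inputs and an uncontrollable pair $(A+BK^*,B(K-K^*))$ with $K\ne K^*$.

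## VI. CONCLUSION

Under Assumption 3.1, the averaged performance of indirect-feedback MPC with quadratic costs converges for single-input systems, and for multi-input systems that satisfy the rank condition (10). In general it can depend on the initial mean or oscillate across almost the whole interval (6). The limit inferior and limit superior in the known guarantees therefore cannot be replaced by a limit. We do not know the smallest number of inputs that allows non-convergence, or whether the hypothesis of Theorem 4.3 is necessary for convergence under all choices of constraints. Non-quadratic costs are a further open case.

## REFERENCES

[1] J. Schießl, R. Ou, M. H. Baumann, T. Faulwasser, and L. Grüne. Closed-loop analysis of linear stochastic MPC with risk-averse constraints. arXiv:2604.11183, 2026.

[2] L. Hewing, K. P. Wabersich, and M. N. Zeilinger. Recursively feasible stochastic model predictive control using indirect feedback. *Automatica*, 119:109095, 2020.

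[3] S. Muntwiler, K. P. Wabersich, R. Miklos, and M. N. Zeilinger. LQG for constrained linear systems: Indirect feedback stochastic MPC with Kalman filtering. arXiv:2212.00351, 2022.

[4] J. Köhler, F. Geuss, and M. N. Zeilinger. On stochastic MPC formulations with closed-loop guarantees: Analysis and a unifying framework. arXiv:2304.00069, 2023.

[5] C. Karam, M. Tacchi, and M. Fiacchini. A stochastic tube-based MPC framework with hard input constraints. arXiv:2602.19867, 2026.

[6] J. Sun, R. Cescon, M. Bartos, and M. N. Zeilinger. Distributionally robust indirect-feedback stochastic MPC with Gelbrich ambiguity sets. arXiv:2611.13986, 2026.

[7] D. Chatterjee and J. Lygeros. Stability and performance of stochastic predictive control. arXiv:1304.2581, 2013.

[8] D. Muñoz-Carpintero and M. Cannon. Convergence of stochastic nonlinear systems and implications for stochastic model predictive control. arXiv:1908.00483, 2019.

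[9] V. Kungurtsev, J. Marecek, and R. Shorten. Stochastic model predictive control, iterated function systems, and stability. arXiv:2112.08138, 2021.

[10] M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, pages 109–117. Birkhäuser, 2011.

[11] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. *Automatica*, 38(1):3–20, 2002.

[12] R. M. May and W. J. Leonard. Nonlinear aspects of competition between three species. *SIAM J. Appl. Math.*, 29(2):243–253, 1975.

[13] A. Gaunersdorfer. Time averages for heteroclinic attractors. *SIAM J. Appl. Math.*, 52(5):1476–1489, 1992.

[14] F. Takens. Heteroclinic attractors: Time averages and moduli of topological conjugacy. *Bol. Soc. Brasil. Mat.*, 25(1):107–120, 1994.

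[15] Y. Bakhtin, R. Raquépas, and L.-S. Young. Random attractors and nonergodic attractors for diffusions with degeneracies. arXiv:2508.20968, 2025.
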